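\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\smallskip}
\newcommand{\ques}[3]{\par\smallskip\noindent\textbf{#1}: \emph{``#2''} (#3)\par\smallskip}

\title{The Backoff Process without Decoupling:\\ An Exact $1/f$ Law for Memoryless Exponential Backoff with Pairwise Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit theorems for the aggregate traffic of exponential backoff on long time-scales have been obtained by treating the nodes as independent. This paper finds the limit for nodes that interact. The model has $N$ saturated nodes, collisions that involve two nodes at a time, and memoryless timers with mean $b_0m^k$ in backoff stage $k=0,1,2,\dots$, where $m>1$ and $b_0>m-1$ are fixed. In steady state, the variance of the number of successes in a backoff time $T$ is asymptotic to $T^2/\log^3T$ times an explicit function of $(\log T)/N$, uniformly over all populations with $\log T=O(N)$. For binary backoff and $N\gg\log T$, it is asymptotic to $32T^2/(3(b_0-1)\log_2^3T)$. The traffic is thus $1/f$ noise with a logarithmic correction.

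In the same regime we identify the finite-dimensional limit of the centred aggregate. On any one coarse time-scale it is a straight line with a Gaussian slope, and the slope is a time-changed Brownian motion in the logarithm of the time-scale. The proof rests on an \emph{equation of state}, by which the fluctuation of the throughput is, to leading order, a deterministic multiple of the fluctuation of the number of nodes served. Independent nodes with the same individual behaviour would have a variance larger by a factor of order at least $\log^2T$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Ever since Ethernet traffic was found to be self-similar \cite{Leland}, it has been asked whether a protocol can create \emph{long-range dependence} by itself. The usual explanation of self-similarity superposes independent sources with heavy-tailed activity periods \cite{TWS}. Exponential backoff is a natural candidate for producing such sources, because it turns a run of collisions into an exponentially long silence. Simulations have pointed both ways: Fukuda \emph{et al.} \cite{Fukuda} observed long correlations caused by backoff in Ethernet, whereas the traces of Tickoo and Sikdar \cite{Tickoo} did not support long-range dependence in 802.11.

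Cho and Jiang \cite{ChoJiang} gave the question a mathematical form. Under the \emph{decoupling assumption} of Bianchi \cite{Bianchi}, the nodes are independent renewal processes whose inter-success times have a power tail with some exponent $\alpha$. From this they derived a dichotomy. The aggregate is Poisson on normal time-scales, and on coarse time-scales it is approximated by the Intermediate Telecom process of Gaigalas and Kaj \cite{GK}, whose variance grows like $T^{3-\alpha}$.

The nodes of a real network are not independent, however. When one falls silent, the others collide less often and take over most of its share. Mean field theory justifies decoupling when the initial backoff grows in proportion to the population $N$ \cite{BMP,CLJ}, but a deployed protocol does not know $N$. With fixed parameters, only a few nodes occupy each backoff stage, and no law of large numbers applies within a stage.
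\ques{Q1}{What is the limit of the aggregate process when the nodes interact?}{see Theorem \ref{th:main}}

There is a second difficulty. The coarse-scale limit in \cite{ChoJiang} holds $\alpha$ fixed as $N$ grows, although the collision probability approaches the reciprocal of the multiplicative factor \cite{Kwak}, which drives $\alpha$ to $1$. Cho and Jiang point this out and leave the dependence between $N$ and $\alpha$ open.
\ques{Q2}{How do the fluctuations depend jointly on population and time-scale?}{see Theorem \ref{th:main} and Corollary \ref{cor:spectrum}}

For the interacting slotted system with fixed parameters, the rigorous work closest to ours concerns recurrence. Barletta and Borgonovo \cite{BB} give conditions for ergodicity, null recurrence and transience. Combes, Mathieu and Bonald \cite{CMB} relate positive recurrence to the busy probabilities of smaller systems, and describe a meta-stable regime in which only a subset of the nodes uses the channel. Throughput and delay tails beyond decoupling are studied in \cite{BBF} with the help of approximating Markov models. These works do not determine the fluctuations of the aggregate, but they suggest that the set of active nodes should matter.
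\ques{Q3}{How is short-term unfairness related to the fluctuations of the aggregate?}{see Theorem \ref{th:rep} and Corollary \ref{cor:fair}}

Finally, one might hope to repair the decoupled theory by giving each node its true law while keeping the nodes independent.
\ques{Q4}{Can independent nodes reproduce the aggregate?}{see Corollary \ref{cor:screen}}

\subsection{Contributions of this work}

We answer these questions, without a decoupling assumption, for saturated nodes with memoryless timers, unlimited backoff stages and pairwise collisions. The initial backoff is fixed and satisfies the mild condition in \textbf{A.2} below. Time $T$ and population $N$ may grow in any manner such that $\log T=O(N)$. There are two main results.

\begin{itemize}
\item \textbf{Equation of state}: The throughput over a long interval is determined by the number of distinct nodes served in it, up to an error of smaller order than its standard deviation (Theorems \ref{th:eos} \& \ref{th:rep}).
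\item \textbf{Exact $1/f$ law}: The aggregate has variance of order $T^2/\log^3T$, with an explicit constant and an explicit dependence on $(\log T)/N$, and it has a Gaussian limit indexed by the logarithm of the time-scale (Theorem \ref{th:main}).
\end{itemize}

The method treats the backoff stage, rather than time, as the index of a martingale. We reveal the occupancy of the stages from the highest one downwards and follow the conditional mean of the attempt rate. Two convexity inequalities, which point in opposite directions, tie this martingale to the number of nodes not yet revealed. The argument needs neither a large initial backoff nor a mixing estimate.

Section \ref{sec:model} defines the model and computes its throughput. Section \ref{sec:asym} states the equation of state. Section \ref{sec:agg} derives the limit of the aggregate, and Section \ref{sec:fair} draws the consequences for short-term fairness. The equation of state is proved in the Appendix.

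\section{The Backoff Model Revisited}\label{sec:model}

\subsection{Basic Operation}

There are $N$ nodes in a single cell, and node $i$ is in a backoff stage $\kappa_i\in\{0,1,2,\dots\}$. A success returns a node to stage $0$. A collision moves each participant up by one stage. As in \cite{ChoJiang}, time is \emph{backoff time}, from which the periods of channel activity have been removed.

\begin{itemize}
\item[\textbf{A.1}] Every node always has a packet to send.
\item[\textbf{A.2}] Timers are memoryless, with mean $b_k=b_0m^k$ in stage $k$. The constants $m>1$ and $b_0>m-1$ do not depend on $N$. We write $p_k=1/b_k$.
\item[\textbf{A.3}] Each collision involves two nodes.
\end{itemize}

Formally, $\kappa(t)=(\kappa_1(t),\dots,\kappa_N(t))$ is the continuous-time Markov chain in which
\begin{equation}\label{eq:rates}
\text{node $i$ succeeds at rate } p_{\kappa_i},\qquad
\text{each pair $\{i,i'\}$ collides at rate } p_{\kappa_i}p_{\kappa_{i'}} .
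\end{equation}
All results in this paper concern this chain.

The rates come from the usual slotted model. If a node in stage $k$ transmits with probability $1/(b_k+1)$, then the probability that exactly the set $I$ transmits, divided by the probability of an idle slot, is $\prod_{i\in I}p_{\kappa_i}$. Taking these ratios as rates per idle slot, and keeping the sets with at most two elements, gives \eqref{eq:rates}. Neglecting collisions of three or more nodes is a familiar simplification \cite{TayChua}. It is a real restriction, and Remark \ref{rem:closure} explains where we need it.

Let $A_i(T)$ be the number of successes of node $i$ in $(0,T]$, and let $A(T)=\sum_iA_i(T)$ be the aggregate process. We use the constants
\[
a=m-1,\qquad \sigma=\frac{m-1}{m},\qquad \theta=\frac{b_0}{m-1}-1>0,\qquad M=N+\theta,\qquad \beta=\frac{\sigma\theta}{M}.
\]
With $n_j$ denoting the number of nodes in stage $j$, define
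\[
Q_j=\theta+n_0+\dots+n_j\quad(Q_{-1}=\theta),\qquad G=\sum_jp_jn_j,\qquad x=aG-1 .
\]
Thus $G$ is the intensity of $A$, and $Q_j$ increases to $M$. Note that $x\ge-1$ and $1+G=1/\sigma+x/a$.

\subsection{The Throughput Formula}

Let $\cL$ be the generator of the chain. Node $i$ collides at rate $p_{\kappa_i}(G-p_{\kappa_i})$, and a collision increases its mean backoff by $ab_{\kappa_i}$. Hence
\begin{equation}\label{eq:single}
\cL b_{\kappa_i}=b_0p_{\kappa_i}-1+a(G-p_{\kappa_i})=x+a\theta p_{\kappa_i},
\qquad \cL\sum_ib_{\kappa_i}=\theta+Mx .
\end{equation}
The reciprocal of the attempt rate is a classical test function. It underlies approximate counting \cite{Morris} and appears in the potential functions of \cite{GGMM,HLR}.

We also need the truncated sum $V_j=\sum_{i\le j}b_in_i$. A collision in stage $j$ removes a node from this sum, and a success in a higher stage adds one. Correcting \eqref{eq:single} for these transitions and using $mG-x=1+G$, we get
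\begin{equation}\label{eq:balance}
\cL V_j=\theta+xQ_{j-1}-(1+G)n_j+\rho_j,\qquad \rho_j=mp_jn_j+a\sum_{i>j}p_in_i .
\end{equation}

\begin{theorem}[Exact Throughput]\label{th:mean}
For every $N$ the chain has a unique stationary distribution. Under it,
\[
\E x=\bar x:=-\frac{\theta}{M},\qquad \frac{\E A(T)}{T}=S_N:=\frac{N}{(m-1)(N-1)+b_0}.
\]
\end{theorem}

\begin{proof}
Under any stationary distribution $\E\cL V_j=0$. Letting $j\to\infty$ in \eqref{eq:balance} gives $\theta+M\E x=0$ by bounded convergence, and $\E G=(1+\bar x)/a=S_N$. Uniqueness holds because the state $(0,\dots,0)$ is accessible from every state.

For existence, add a stage $\infty$ with $p_\infty=0$. The extended chain is Feller on a compact space, so the time averages of its law, started from $(0,\dots,0)$, have an invariant limit point $\pi$. Since $\sum_ib_{\kappa_i}\ge0$, Dynkin's formula and \eqref{eq:single} give $\pi(x)\ge-\theta/M$. The set of nodes in finite stages never changes. Conditionally on this set having $n<N$ elements, the first part of the proof shows that $x$ has mean $-\theta/(n+\theta)<-\theta/M$. Hence $\pi$ gives positive mass to the states in which all stages are finite, and its normalized restriction to them is stationary.
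\end{proof}

\begin{remark}\label{rem:closure}
Under \textbf{A.3}, the single variable $G$ governs both the successes of the network and the collisions of a node in a high stage. This is why \eqref{eq:balance} closes. With collisions of three or more nodes, the two are governed by different functions of the state.
\end{remark}

From now on the chain is stationary and defined for all real times. A variable written without a time argument is evaluated at time $0$.

\section{Asymptotic Analysis: An Equation of State}\label{sec:asym}

\subsection{The Stage Profile}

To see what to expect, suppose that $x$ is frozen at a small value $\xi$. Setting the right-hand side of \eqref{eq:balance} to zero suggests $Q_j-Q_{j-1}\approx\sigma(\theta+\xi Q_j)$, so that $Q_k$ should be close to
\[
\Phi(k,\xi)=\sigma\theta\int_0^ke^{\sigma\xi s}\ud s .
\]
At $\xi=\bar x$ we have $\sigma\bar x=-\beta$. The value of $\Phi$ there and its two partial derivatives are
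\begin{equation}\label{eq:profile}
q_k=M(1-e^{-\beta k}),\qquad \lambda_k=\sigma\theta e^{-\beta k},\qquad \chi_k=\sigma^2\theta\int_0^kse^{-\beta s}\ud s ,
\end{equation}
for real $k\ge0$. The susceptibility $\chi_k$ is of order $\min(k,N)^2$. One extra node in the stages up to $k$ should therefore raise $x$ by only $1/\chi_k$.

\subsection{Conditioning on the Slow Variables}

On the time-scale $b_k$, the nodes above stage $k$ hardly move, so we condition on them. To handle time averages later, we also condition on slowly refreshed records of the past. For each $j$, take an independent Poisson clock of rate $p_j$, and let $t_j$ be its last ring before time $0$. Put
\[
\cG_k=\text{the $\sigma$-field generated by $n_j$ and $(\kappa(t_j-s))_{s\ge0}$ for all $j>k$},\qquad \E_k=\E[\,\cdot\mid\cG_k].
\]
These $\sigma$-fields decrease in $k$. The variable $Q_k=M-\sum_{j>k}n_j$ is $\cG_k$-measurable. Define
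\[
\xi_k=\E_kx,\qquad \eta_k=\xi_k-\bar x,\qquad Z_k=\frac{Q_k-q_k}{\chi_k}.
\]
As $k$ decreases, $\eta_k$ is a martingale with mean zero.

Let $k^*=\lceil N\ln^5N\rceil$, where $N\ge3$. We write $X_k=\cO(k^s)$ if
\[
\|X_k\|_r\le C_{r,\epsilon}\,k^{s+\epsilon}\qquad\text{for all } r\ge1 \text{ and } \epsilon>0,
\]
uniformly in $N$ and $k\le k^*$. Here $\|\cdot\|_r$ is the $L^r$ norm. Throughout, constants may depend on $m$ and $b_0$, but never on $N$.

\begin{theorem}[Equation of State]\label{th:eos}
The following hold uniformly in $N$.
\begin{enumerate}
\item[(i)] For all $r,j\ge1$, we have $\|G\|_r\le C_r$, $\|Q_j\|_r\le C_rj$ and $\Prob[Q_j>\theta j]\le C_rj^{-r}$. Moreover $\|\eta_{k^*}\|_2\le C_rN^{-r}$.
\item[(ii)] For $2\le k\le k^*$,
\[
\boxed{\eta_k=Z_k+\cO(k^{-2})}
\]
and $Z_k=\cO(k^{-3/2})$, $Z_k-Z_{k-1}=\cO(k^{-2})$, $n_k=\cO(1)$, $\E n_k=\lambda_k+\cO(k^{-1/2})$.
\item[(iii)] For $2\le k\le k^*$ and $1\le d\le k^{1/4}$,
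\[
\E_k(\eta_{k-d}-\eta_k)^2=\int_{k-d}^k\frac{\lambda_s}{\chi_s^2}\ud s+\cO(k^{-31/8}).
\]
\end{enumerate}
\end{theorem}

The proof is in the Appendix.

\begin{remark}\label{rem:tail}
The fraction of packets delivered in stage $k$ is $p_k\E n_k/S_N$. By (ii), as $k\to\infty$ with $k=O(N)$, this is asymptotic to
\[
\frac{a\sigma\theta}{b_0}\,m^{-\alpha k},\qquad \alpha=1+\frac{\beta}{\ln m}.
\]
This is the counterpart of the power tail of \cite{ChoJiang}, with the dependence of $\alpha$ on $N$ made explicit.
\end{remark}

\section{Aggregation on Coarse Time-Scales}\label{sec:agg}

In this section and the next, we fix $\Lambda>0$ and assume that $T$ is large and
\[
L:=\log_mT\le\Lambda N .
\]
Constants may now depend on $\Lambda$. No upper bound is placed on $N$.

\subsection{From Conditional Means to Time Averages}

Let $D(T)$ be the number of nodes that have at least one success in $(0,T]$.

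\begin{theorem}[Throughput and the Number of Nodes Served]\label{th:rep}
For every $\epsilon>0$,
\begin{equation}\label{eq:rep}
\left\|\frac{A(T)}{T}-S_N-\frac{\eta_{\lfloor L\rfloor}}{a}\right\|_2+
\left\|\frac{A(T)}{T}-S_N-\frac{D(T)-q_L}{a\chi_L}\right\|_2\le C_\epsilon L^{-2+\epsilon}.
\end{equation}
\end{theorem}

\begin{proof}
Put $K=\lfloor L\rfloor$, $\ell=\lceil\ln^2L\rceil$ and $k=K-\ell$. Then $K+\ell\le k^*$. Call a quantity negligible if it decays faster than every power of $L$, as $m^{-\ell}$ does.

Let $f=x-\bar x-Z_k$ and $\bar f(t)=\int_0^\infty e^{-s}f(t-sT)\ud s$. Since $T\bar f'=f-\bar f$, stationarity gives $\E\bar f^2=\E[\bar ff]$. The variable $\bar f(t_{k+1})$ is $\cG_k$-measurable, and
\[
\|\bar f(0)-\bar f(t_{k+1})\|_2\le2\|f\|_2\|t_{k+1}\|_2/T
\]
is negligible. Hence $\|\bar f\|_2^2\le\|\bar f\|_2\|\E_kf\|_2$ up to a negligible error. As $\E_kf=\eta_k-Z_k$, Theorem \ref{th:eos}(ii) yields $\|\bar f\|_2\le CL^{-2+\epsilon}$. The same bound then holds for
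\begin{equation}\label{eq:avgf}
\frac1T\int_0^Tf\ud t=\bar f(T)-\bar f(0)+\frac1T\int_0^T\bar f\ud t .
\end{equation}

By Theorem \ref{th:eos}(i), the expected number of transmissions in $(0,T]$ from stages $j$ and above is at most
\begin{equation}\label{eq:rare}
T\,\E\Big[(1+G)\sum_{i\ge j}p_in_i\Big]\le CjTp_j .
\end{equation}
If there is no such transmission, then $Q_j$ is constant on $[0,T]$ and $D(T)\le Q_j$. For $j=K+\ell$, the bound \eqref{eq:rare} is negligible. At each fixed time, $Z_k$, $Z_K$, $\eta_K$ and $Z_{K+\ell}$ differ by $\cO(K^{-2})$. Using H\"older's inequality on the exceptional event, we conclude that the time average of $Z_k$ over $[0,T]$ is $\eta_K+\cO(K^{-2})$. Finally, $A(T)-\int_0^TG\ud t$ is a martingale with variance $S_NT$, and $x-\bar x=a(G-S_N)$. With \eqref{eq:avgf}, this bounds the first term of \eqref{eq:rep}.

A node that is not served and is in a stage at most $k$ at time $T$ has had a success rate at least $p_k$ throughout. The expected number of such nodes is at most $e^{-Tp_k}\E Q_k$, which is negligible. Outside an event of negligible probability, therefore,
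\[
Q_k(T)-\theta\le D(T)\le Q_{K+\ell}(T)=Q_{K+\ell}(0).
\]
Also, \eqref{eq:rare} and Theorem \ref{th:eos}(i) give $\Prob[D(T)>\theta j]\le C_rj^{-r}$ for $j\ge2L$, which controls the moments of $D(T)$ on the exceptional event. Hence $D(T)=Q_K+\cO(1)$. Since $q_L-q_K=O(1)$ and $\chi_K/\chi_L=1+O(1/L)$, we get $(D(T)-q_L)/\chi_L=Z_K+\cO(K^{-2})$. This bounds the second term.
\end{proof}

\subsection{The Limit Process}

Define
\[
C_*=\frac{m^3}{(m-1)^4(b_0-m+1)},\qquad
\Psi(\tau)=\tau^3\int_\tau^\infty\frac{e^u\ud u}{(e^u-1-u)^2},\qquad \Psi(0)=\frac43 .
\]
The function $\Psi$ is continuous and positive on $[0,\infty)$. Substituting $u=\beta s$ and using \eqref{eq:profile} gives
\begin{equation}\label{eq:Sigma}
\frac1{a^2}\int_L^\infty\frac{\lambda_s}{\chi_s^2}\ud s=\frac{C_*\Psi(\beta L)}{L^3}.
\end{equation}

\begin{theorem}[Exact Law of the Aggregate]\label{th:main}
As $T\to\infty$, uniformly over all $N$ with $L=\log_mT\le\Lambda N$,
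\begin{equation}\label{eq:var}
\boxed{\Var A(T)=C_*\Psi(\beta L)\,\frac{T^2}{L^3}\,\big(1+O(L^{-1/9})\big).}
\end{equation}
If $T\to\infty$ and $N$ varies so that $\beta L\to\tau\in[0,\infty)$, then
\begin{equation}\label{eq:clt}
L^{3/2}\,\frac{A(tT^u)-S_N\,tT^u}{T^u}\ \Longrightarrow\ t\,\mathbf B\!\left(\frac{C_*\Psi(\tau u)}{u^3}\right)
\end{equation}
in the sense of finite-dimensional distributions in $(t,u)\in(0,\infty)^2$, where $\mathbf B$ is a standard Brownian motion.
\end{theorem}

\begin{proof}
Fix $0<u_1<\dots<u_n$ and put $k=\lfloor u_1L\rfloor$. Working down from $k^*$, cut $[k,k^*]$ into blocks, giving the block with right endpoint $j$ the length $\lfloor j^{1/4}\rfloor$. Shorten at most $n$ blocks so that each $\lfloor u_iL\rfloor$ is an endpoint. There are $O(j^{3/4})$ blocks in $[j,2j]$, and the increments of $\eta$ over the blocks are martingale differences.

By Theorem \ref{th:eos}(iii), the sum of their conditional variances above any endpoint $k'$ is
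\[
\int_{k'}^{k^*}\frac{\lambda_s}{\chi_s^2}\ud s+\cO(k^{-25/8}).
\]
Both $\|\eta_{k^*}\|_2$ and the integral over $[k^*,\infty)$ decay faster than every power of $N$. Taking $u_1=1$ and using \eqref{eq:Sigma} and Theorem \ref{th:rep} proves \eqref{eq:var}.

By Theorem \ref{th:eos}(ii), the increment over a block near $j$ is $\cO(j^{-7/4})$. The fourth moments of all the increments therefore sum to $\cO(k^{-25/4})=o(L^{-6})$. A martingale array whose conditional variances sum to a constant in probability, and whose fourth moments sum to $o(1)$, is asymptotically Gaussian \cite[Corollary 3.1]{HH}. Applying this to linear combinations shows that the variables $L^{3/2}\eta_{\lfloor u_iL\rfloor}/a$ converge jointly to $\mathbf B(C_*\Psi(\tau u_i)/u_i^3)$.

Now apply Theorem \ref{th:rep} at the times $tT^u$, with a larger $\Lambda$. The factor $t$ shifts the index $\lfloor uL\rfloor$ by a bounded amount, which changes $\eta$ by $\cO(L^{-2})$. This proves \eqref{eq:clt}.
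\end{proof}

\begin{corollary}[$1/f$ Spectrum]\label{cor:spectrum}
Let $\mu_N$ be the spectral measure of the centred intensity $G(t)-S_N$. As $T\to\infty$, uniformly over $L\le\Lambda N$,
\[
\mu_N\big([-1/T,1/T]\big)\sim C_*\Psi(\beta L)/L^3 .
\]
\end{corollary}

\begin{proof}
The variance of the average of $G$ over $[0,T]$ is
\[
\Sigma(T)=\int\left(\frac{\sin(\omega T/2)}{\omega T/2}\right)^2\mu_N(\mathrm d\omega).
\]
By \eqref{eq:var}, it is asymptotic to $C_*\Psi(\beta L)/L^3$, and so are $\Sigma(TL^2)$ and $\Sigma(T/L)$. The total mass of $\mu_N$ is bounded by Theorem \ref{th:eos}(i). Hence
\[
\Sigma(TL^2)-CL^{-4}\le\mu_N\big([-1/T,1/T]\big)\le(1+CL^{-2})\,\Sigma(T/L).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:main}
\mbox{}

\textbf{R\ref{rem:main}.1} [Answer to \textbf{Q1}] For fixed $u$, the limit \eqref{eq:clt} is a straight line with a Gaussian slope, which is the degenerate fractional Brownian motion of index $H=1$. The slope changes appreciably only when the time-scale is raised to a power. The limit is neither Poissonian nor an Intermediate Telecom process.

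\textbf{R\ref{rem:main}.2} [Answer to \textbf{Q2}] Population enters the law only through $\beta L=(\alpha-1)\ln T$. When $\log T\ll N$ it drops out, and the spectral mass of $[-\omega,\omega]$ is asymptotic to $\frac43C_*/\log_m^3(1/\omega)$. This is the integrated form of a density proportional to $1/(|\omega|\log^4|1/\omega|)$. At the other end, $\Psi(\tau)\sim\tau^3e^{-\tau}$ for large $\tau$, and $e^{-\beta L}=T^{1-\alpha}$. Thus \eqref{eq:var} approaches the power law $T^{3-\alpha}$ of \cite{ChoJiang}, but only at times exponentially large in $N$.
\end{remark}

\section{Short-Term Fairness Analysis}\label{sec:fair}

The quantity $N-D(T)$ counts the nodes that are starved throughout $(0,T]$. Theorems \ref{th:rep} and \ref{th:main}, together with \eqref{eq:profile}, immediately give its fluctuations.

\begin{corollary}[Fluctuations of the Number of Nodes Served]\label{cor:fair}
Suppose that $T\to\infty$ and $\beta L\to\tau\in[0,\infty)$. Then $(D(T)-q_L)/\sqrt L$ converges in distribution to a centred Gaussian variable with variance
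\[
\sigma\theta\,\Psi(\tau)\left(\frac{1-(1+\tau)e^{-\tau}}{\tau^2}\right)^2,
\]
which is read as $\sigma\theta/3$ at $\tau=0$. The correlation coefficient of $A(T)$ and $D(T)$ tends to $1$.
\end{corollary}

\begin{corollary}[Screening by Interaction]\label{cor:screen}
For large $T$, uniformly over $L\le\Lambda N$,
\[
\Var A(T)\le\frac{C}{L^2}\sum_{i=1}^N\Var A_i(T).
\]
\end{corollary}

\begin{proof}
The Cauchy--Schwarz inequality gives $(\E A(T))^2\le\E D(T)\cdot\sum_i\E A_i(T)^2$. By symmetry $\E A_i(T)=S_NT/N$, so
\[
\sum_i\Var A_i(T)\ge S_N^2T^2\left(\frac1{\E D(T)}-\frac1N\right).
\]
Taking expectations in \eqref{eq:rep} gives $\E D(T)\sim q_L$. Since $1/q_L-1/M=e^{-\beta L}/q_L\ge c/L$, the sum is at least $cT^2/L$. Compare this with \eqref{eq:var}.
\end{proof}

\begin{remark}\label{rem:fair}
\mbox{}

\textbf{R\ref{rem:fair}.1} [Answer to \textbf{Q3}] To leading order, the fluctuation of the aggregate and that of the number of starved nodes are multiples of one random variable. Each additional starved node lowers the throughput by $1/(a\chi_L)$.

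\textbf{R\ref{rem:fair}.2} [Answer to \textbf{Q4}] The sum in Corollary \ref{cor:screen} is the variance of a superposition of independent nodes, each with its exact individual law. Such a model therefore has the wrong order of magnitude. A served node carries on average a throughput of order $1/L$, yet its absence costs the network only order $1/L^2$, because the other nodes take over the rest. This cancellation offers one more reason, beyond the time-scale effects discussed in \cite{ChoJiang}, why long-range dependence is hard to see in aggregate traces.
\end{remark}

\section{Concluding Remarks}

For saturated memoryless exponential backoff with pairwise collisions, we have found the variance and the limit of the aggregate process whenever $\log T=O(N)$. Long-range dependence survives the interaction between the nodes, but in a different form from the one predicted by independent superposition. The aggregate is $1/f$ noise, driven by the number of nodes currently being served.

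Three cases are not covered: collisions of three or more nodes, uniformly distributed timers, and times with $\log T\gg N$. The first two would require control of quantities that the balance equation \eqref{eq:balance} lets us avoid. Our error terms decay only as powers of $\log T$, so we make no claim of numerical accuracy for the seven backoff stages of 802.11.

\appendix[Proof of Theorem \ref{th:eos}]

We often use the following rule. If $Y$ is $\cG_j$-measurable and $j\le k$, then $\E_k[xY]=\E_k[\xi_jY]$. Note that $Q_i$ is $\cG_j$-measurable for $i\ge j$, and $n_i$ is for $i>j$. We also use Burkholder's inequality in the form $\|\sum_id_i\|_r\le C_r(\sum_i\|d_i\|_r^2)^{1/2}$, valid for martingale differences $d_i$ and $r\ge2$ \cite[Theorem 2.10]{HH}.

\step{Step 1: Averaging over the fast stages}

Let $R$ be a large integer, and put
\[
\ell=\lceil\ln^2R\rceil,\qquad \cE_R=\{Q_j\le\theta j\text{ for all }j\ge R\}.
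\]
A quantity is \emph{negligible} if it decays faster than every power of $R$. A statement holds \emph{with high probability} (w.h.p.) if the probability that $\cE_R$ occurs and the statement fails is negligible. We write $X\prec Y$ if $X\le R^\epsilon Y$ w.h.p.\ for every $\epsilon>0$, adapting a notation from \cite{EKY}. We write $X\doteq Y$ if $|X-Y|\le R^{-r}$ w.h.p.\ for every $r$. All of these are uniform in $N$ and in the stage indices, so by a union bound they hold for all indices at once.

On $\cE_R$, for $k\le R$,
\begin{equation}\label{eq:crude}
Q_k\le\theta R,\qquad \sum_{j\ge k}p_jn_j\le CRp_k,\qquad G\le CR .
\end{equation}
Since $\cE_R\in\cG_k$, Markov's inequality shows that an inequality between polynomially bounded variables which holds w.h.p.\ is preserved by $\E_k$, up to a negligible error. We omit such errors from inequalities.

\begin{lem}[Averaging]\label{lem:avg}
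Let $\ell\le k\le R$. Let $F$ be a bounded function of the state such that $|F|\le R^Cb_{k-\ell}$ whenever $Q_j\le\theta j+2$ for all $j\ge R$. Then $\E_k\cL F\doteq0$.
\end{lem}

\begin{proof}
Let $\phi=\mathbf 1_{\cE_R}\operatorname{sign}(\E_k\cL F)$, and let $\phi(t)$ be its time shift. This process is stationary, adapted and piecewise constant. Integration by parts gives
\[
\E[\phi\,\cL F]=-\E\sum_{0<t\le1}F(t)\big(\phi(t)-\phi(t-)\big).
\]
At a jump of $\phi$, the state just before or just after lies in $\cE_R$, so both satisfy the condition of the lemma. The jump requires a ring of a clock with index above $k$, or a transmission from a stage at least $k$. As in \eqref{eq:crude}, these have total rate at most $CR^2p_k$. Hence $\E[\mathbf 1_{\cE_R}|\E_k\cL F|]\le CR^{C+2}m^{-\ell}$, which is negligible.
\end{proof}

For $j\ge\ell$, the term $\rho_j$ in \eqref{eq:balance} is negligible. Taking $F=V_j$ gives
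\begin{equation}\label{eq:flux}
\E_k[(1+G)n_j]\doteq\E_k[\theta+xQ_{j-1}],\qquad \ell\le j\le k-\ell,\quad k\le R .
\end{equation}
Define
\[
v_i=\theta+\xi_iQ_i,\qquad \Delta_i=Q_i-Q_{i-\ell-1},\qquad \varepsilon_j=|\xi_{j-1}|\,\Delta_{j+\ell}.
\]
The case $k=i$, $j=i-\ell$ of \eqref{eq:flux} reads
\begin{equation}\label{eq:v}
v_i\doteq\E_i\big[x\Delta_i+(1+G)n_{i-\ell}\big],\qquad 2\ell\le i\le R .
\end{equation}
Since $1+G=1/\sigma+x/a$, it implies that w.h.p.
\begin{equation}\label{eq:nbar}
|\E_{j+\ell}n_j-\sigma v_{j+\ell}|\le C\,\E_{j+\ell}\varepsilon_j,\qquad \ell\le j\le R-\ell .
\end{equation}
We also have, on $\cE_R$,
\begin{equation}\label{eq:logsum}
\sum_{\ell\le i\le R}\frac{\Delta_i}{Q_i}\le(\ell+1)\sum_{j\le R}\frac{n_j}{Q_j}\le(\ell+1)\ln R .
\end{equation}

\step{Step 2: A priori bounds}

\begin{lem}[Regularity]\label{lem:reg}
\mbox{}
\begin{enumerate}
\item[(a)] For $\ell^2\le k\le R$, w.h.p.\ $\xi_k\le\ell^2/k-\theta/Q_k$. In particular $|\xi_k|\le1$.
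\item[(b)] For $\ell^3\le j\le R-\ell$, we have $n_j\prec R/j$.
\item[(c)] For $2\ell^3\le j\le R-\ell$, we have $|v_j|\prec R/j$ and $|\xi_j|\prec R/(jQ_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eq:v}, $\xi_i+\theta/Q_i\le m\E_i[(1+G)\Delta_i/Q_i]$. Apply $\E_k$, sum over $2\ell\le i\le k$, and use $Q_i\le Q_k$ and \eqref{eq:logsum}:
\[
(k-2\ell+1)(\xi_k+\theta/Q_k)\le m(\ell+1)(\ln R)\,(m+\xi_k)/a .
\]
As $\ell\ln R=o(\ell^2)$, this first gives $\xi_k\le1$ and then the claim.

(b) Let $U=V_j/b_j\ge n_j$. The jumps of $U$ are bounded. A transmission from stage $i\le j$ changes the contribution of the transmitting node by at most $Cm^{i-j}$, and $p_im^{2(i-j)}=p_jm^{i-j}$. Hence, on $\cE_R$, the squared jumps of $U$ weighted by their rates sum to at most $Cp_j(1+G)(1+U)$. For an integer $r\ge1$, Taylor's formula gives
\[
\cL(b_jU^r)\le rU^{r-1}\cL V_j+C_r(1+G)(1+U)^{r-1}.
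\]
By Lemma \ref{lem:avg} and \eqref{eq:balance},
\[
\E_Rn_j^r\le\E_R[xQ_{j-1}U^{r-1}]+C_r\E_R[(1+G)(1+U)^{r-1}].
\]
Up to a negligible error, $U$ equals the $\cG_{j-\ell}$-measurable sum $\sum_{j-\ell<i\le j}m^{i-j}n_i$. We may thus replace $x$ by $\xi_{j-\ell}$ in both terms. If $j\ge\ell^2+\ell$, part (a) yields
\[
\E_Rn_j^r\prec\frac Rj\max_{j-\ell<i\le j}\E_R(1+n_i)^{r-1}.
\]
By induction, $\E_Rn_j^r\prec(R/j)^r$ for $j\ge\ell^2+r\ell$. Markov's inequality with large $r$ proves (b).

(c) In \eqref{eq:v} with $i=j$, replace $x$ by $\xi_{j-\ell-1}$. Then (a) and (b) give $|v_j|\le C\E_j\Delta_j\prec R/j$. Finally, $\xi_j=(v_j-\theta)/Q_j$.
\end{proof}

\step{Step 3: Two convexity inequalities}

Put $J=\lceil R^{0.9}\rceil$. The first inequality below bounds the stage profile from below. The second bounds its squared increments from above.

\begin{lem}[Two-Sided Control]\label{lem:two}
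Let $R/4\le k\le R/2$ and $\bar Q_j=\E_kQ_j$. W.h.p., $\xi_k\le C/R$,
\begin{equation}\label{eq:lower}
\bar Q_j\ge\Phi(j,\xi_k)-CJ\qquad\text{for all }0\le j\le k,
\end{equation}
and
\begin{equation}\label{eq:energy}
\sigma\Big(\theta Q_k+\frac{\xi_kQ_k^2}2\Big)\ge\frac{c\,\bar Q_J^2}{J}+\sum_{J<j\le k}(\bar Q_j-\bar Q_{j-1})^2-CJ .
\end{equation}
\end{lem}

\begin{proof}
Let $\nu=R^{0.1}$. For $J\le j\le k+\ell$, Lemma \ref{lem:reg} gives $n_j\prec\nu$, $|v_j|\prec\nu$ and $|\xi_j|\prec\nu/Q_j$. For $J<j\le k$ it follows that $Q_{j+\ell}\prec\nu Q_{j-1}$, so $\varepsilon_j\prec\nu^2\Delta_{j+\ell}/Q_{j+\ell}$. By \eqref{eq:logsum},
\begin{equation}\label{eq:eps}
\sum_{J<j\le k}\varepsilon_j\prec\nu^2 .
\end{equation}

\emph{Proof of \eqref{eq:lower}.} Put $z_j=\E_k\ln(Q_j+\sqrt R)$. For $J<j\le k-\ell$, concavity and \eqref{eq:nbar} give
\[
z_j-z_{j-1}\ge\E_k\frac{n_j}{Q_{j+\ell}+\sqrt R}
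\ge\sigma\E_k\frac{v_{j+\ell}}{Q_{j+\ell}+\sqrt R}-\delta_j
=\sigma\xi_k+\sigma\E_k\frac{\theta-\sqrt R\,\xi_{j+\ell}}{Q_{j+\ell}+\sqrt R}-\delta_j ,
\]
where $\delta_j\ge0$ and $\sum_j\delta_j\prec R^{-0.3}$ by \eqref{eq:eps}. Lemma \ref{lem:reg} gives $\sqrt R\,\xi_{j+\ell}\prec R^{-0.4}$ and $\Delta_{j+\ell}/\sqrt R\prec R^{-0.4}$. By Jensen's inequality, the last expectation is therefore at least $\theta'e^{-z_{j-1}}$, where $\theta'=\theta(1-R^{-1/4})$. Exponentiating,
\[
e^{z_j}\ge e^{\sigma\xi_k-\delta_j}\big(e^{z_{j-1}}+\sigma\theta'\big).
\]
Iteration and a second use of Jensen's inequality yield
\[
\bar Q_j+\sqrt R\ge e^{z_j}\ge(1-2R^{-1/4})\,\sigma\theta\sum_{i=1}^{j-J}e^{\sigma\xi_ki}.
\]
At $j=k-\ell$ the left-hand side is at most $CR$, which forces $\xi_k\le C/R$. The function $e^{\sigma\xi_ks}$ is then bounded and monotone on $[0,k]$, and \eqref{eq:lower} follows for $J<j\le k-\ell$. It extends to the remaining $j$ because $\bar Q_j$ is nonnegative and nondecreasing.

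\emph{Proof of \eqref{eq:energy}, stages above $J$.} Put $H_j=\theta Q_j+xQ_j^2/2$, so that the left-hand side of \eqref{eq:energy} is $\sigma\E_kH_k$. For $J<j\le k$,
\[
\E_k(H_j-H_{j-1})=\E_k[n_jv_{j-1}]+\tfrac12\E_k[\xi_{j-1}n_j^2].
\]
By \eqref{eq:eps}, the last terms have absolute sum $\prec\nu^3$.

We next replace $v_{j-1}$ by $v_{j+\ell}$. Since $|\E_iv_{i-1}-v_i|=|\E_i[\xi_{i-1}n_i]|\le\E_i\varepsilon_i$,
\[
\sum_{J<i\le k}\E_k(v_{i-1}-v_i)^2\le\E_kv_J^2+2\sum_{J<i\le k}\E_k[|v_i|\varepsilon_i]\prec\nu^3 .
\]
By the Cauchy--Schwarz inequality, the replacement for all $J<j\le k-\ell$ costs $\prec\nu(R\nu^3)^{1/2}=R^{3/4}$. By \eqref{eq:nbar} and \eqref{eq:eps}, at a further total cost $\prec\nu^3$, we may replace $\sigma\E_k[n_jv_{j+\ell}]$ by
\[
\E_k\big[(\E_{j+\ell}n_j)^2\big]\ge(\bar Q_j-\bar Q_{j-1})^2 .
\]
The top $\ell$ stages contribute $\prec\nu^2$ to either side. Hence
\begin{equation}\label{eq:upperpart}
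\sigma\E_k(H_k-H_J)\ge\sum_{J<j\le k}(\bar Q_j-\bar Q_{j-1})^2-J .
\end{equation}

\emph{Proof of \eqref{eq:energy}, stages up to $J$.} Let $W$ be the sum of $\min(b_{\kappa_i},b_{\kappa_{i'}})$ over all pairs of nodes whose stages are both at most $J$. Consider such a pair with $\kappa_i\le\kappa_{i'}$. Its term is at most $b_{\kappa_i}$ in every state, with equality in the present state. By \eqref{eq:single}, its drift is at most $x+a\theta p_{\kappa_i}$.

If $\kappa_i=\kappa_{i'}=j\ge1$, a success of $i'$ improves this bound by $p_j(b_j-b_0)\ge\sigma$. If $\kappa_i=\kappa_{i'}=0$ and $n_0\ge3$, a collision of $i$ with a third node in stage $0$ improves it by $ap_0$. New pairs enter $W$ only through successes above stage $J$, whose contribution is negligible. With $n=Q_J-\theta$, we obtain
\[
\cL W\le x\binom n2+\theta n(1+x)-c\sum_{j\le J}\binom{n_j}2+C .
\]
Apply Lemma \ref{lem:avg}, and use $|\xi_J|\le1$ and $\sum_{j\le J}n_j^2\ge n^2/(J+1)$. This gives
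\[
\E_kH_J\ge c'\E_kQ_J^2/J-C\bar Q_J\ge c''\bar Q_J^2/J-CJ .
\]
Together with \eqref{eq:upperpart}, this proves \eqref{eq:energy}.
\end{proof}

\step{Step 4: Removing the conditioning on $\cE_R$}

Let $Y_j=Q_j-\sigma\theta j$, and call $j\ge1$ \emph{crowded} if $Y_j>j^{0.95}$. We claim that, for every $r$ and uniformly in $N$,
\begin{equation}\label{eq:crowded}
\Prob[\text{some $j\ge k$ is crowded}]\le C_rk^{-r}.
\end{equation}
Since $Q_j\le M$, only finitely many indices are crowded. It suffices to show that a given large $k_0$ is the largest crowded index with negligible probability, where $R=4k_0$. This event implies $\cE_R$, because $\sigma<1$. We work on this event.

Applying the Cauchy--Schwarz inequality to \eqref{eq:energy} gives, for $k_0\le k\le2k_0$,
\[
\sigma\big(\theta Q_k+\xi_kQ_k^2/2\big)\ge\frac{Q_k^2}{k+CJ}-CJ\ge\frac{Q_k^2}k-C'J .
\]
Divide by $Q_k\ge Q_{k_0}\ge\sigma\theta k_0$ to get
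\begin{equation}\label{eq:push}
\sigma v_k\ge\sigma\theta+2Y_k/k-CR^{-0.1}.
\end{equation}

In this range of stages, Lemma \ref{lem:reg} gives $n_j\prec1$, $|v_j|\prec1$ and $\varepsilon_j\prec1/Q_{j+\ell}$. The error in \eqref{eq:nbar} is therefore $\prec1/R$ on our event. Within a residue class of $j$ modulo $\ell+1$, the variables $\mathbf 1_{\cE_R}(n_j-\E_{j+\ell}n_j)$ are martingale differences as $j$ decreases. Burkholder's inequality thus gives
\[
\Big|Q_k-Q_{k_0}-\sigma\sum_{k_0\le j<k}v_j\Big|\prec R^{1/2}.
\]
With \eqref{eq:push}, we find that w.h.p.
\[
Y_k\ge Y_{k_0}-CR^{0.9}+\sum_{k_0\le j<k}\frac{2Y_j}j,\qquad k_0\le k\le2k_0 .
\]
By induction, $Y_k\ge(Y_{k_0}-CR^{0.9})\,k(k+1)/(k_0(k_0+1))$. Hence $Y_{2k_0}\ge3k_0^{0.95}$, so $2k_0$ is crowded. This contradicts the choice of $k_0$ and proves \eqref{eq:crowded}.

In particular, $\Prob[\cE_R^c]$ is negligible, so all statements made w.h.p.\ now hold unconditionally. Together with \eqref{eq:crude}, this proves the first three bounds of Theorem \ref{th:eos}(i).

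Next take $R=2k^*$, with $N$ large. For $k^*/4\le j\le k^*$, Lemma \ref{lem:reg}(a) gives $\xi_{j-1}\le-\theta/(2M)$ w.h.p. Take expectations in \eqref{eq:flux} and use $\theta+M\E x=0$. Up to negligible errors,
\[
C\E n_j\ge\E[(1+G)n_j]=-\E[\xi_{j-1}(M-Q_{j-1})]\ge\frac\theta{2M}\E(M-Q_{j-1}).
\]
Thus $\E(M-Q_j)$ contracts by a factor $1-c/N$ at each stage, and it is negligible for $j\ge k^*/2$. So $Q_j=M$ w.h.p.\ for these $j$, and \eqref{eq:v} gives $v_{k^*}\doteq0$. That is,
\begin{equation}\label{eq:top}
\xi_{k^*}\doteq\bar x .
\end{equation}
As $x$ has bounded moments, this completes the proof of Theorem \ref{th:eos}(i).

\step{Step 5: A nonlinear equation of state}

We show that, for $R/4\le k\le R/2$, w.h.p.
\begin{equation}\label{eq:nonlinear}
|Q_k-\Phi(k,\xi_k)|\le CR^{39/40}.
\end{equation}
The lower bound on $Q_k$ is \eqref{eq:lower}. For the upper bound, write $\xi=\xi_k$, $\Phi(s)=\Phi(s,\xi)$, $\delta=R^{0.95}$ and $h(q)=\sigma(\theta q+\xi q^2/2)$.

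By \eqref{eq:lower} and \eqref{eq:crowded}, $\Phi(k)\le\sigma\theta k+C\delta$, whence $\xi\le C\delta/R^2$. By \eqref{eq:energy}, $\bar Q_J\le C\sqrt{JR}\le C\delta$. Let $f$ interpolate $(\bar Q_j-\bar Q_J)^+$ linearly on $[0,k]$, and put $g=f-\Phi$. Then $g(0)=0$, and $g\ge-C\delta$ by \eqref{eq:lower}. Since $h'\le C$ on $[0,Q_k]$, \eqref{eq:energy} also gives
\[
\int_0^kf'^2\ud s\le h(f(k))+C\delta .
\]
Now $\Phi'=h'(\Phi)$, so $\int_0^k\Phi'^2\ud s=h(\Phi(k))$ and $\Phi''=\sigma\xi\Phi'$. Substitute $f=\Phi+g$, integrate by parts, and use $\int_0^kg'^2\ud s\ge g(k)^2/k$:
\[
\Phi'(k)g(k)+\frac{g(k)^2}k\le\frac{\sigma\xi g(k)^2}2+2\sigma\xi\int_0^k\Phi'g\ud s+C\delta .
\]
If $\xi\le0$, the right-hand side is at most $C\delta$, because $g\ge-C\delta$ and $|\xi|\Phi(k)\le\theta$. If $\xi>0$, it is at most $C\xi R^2+C\delta\le C'\delta$. In both cases $g(k)\le C\sqrt{R\delta}$, which proves \eqref{eq:nonlinear}.

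We now deduce that the martingale $\xi_k$ moves little. Let $k_0\le k^*$ be large and $R=2k_0$. Then $|\bar x|\le C(\ln^5R)/R\le\ell^3/(2R)$. If $k,k'\in[k_0/2,k_0]$ and $|k-k'|\le R^{39/40}$, then \eqref{eq:nonlinear} and $n_j\prec1$ give
\[
|\Phi(k,\xi_k)-\Phi(k,\xi_{k'})|\prec R^{39/40}.
\]
The function $\Phi(k,\cdot)$ is increasing, with derivative at least $cR^2/\ell^6$ on $[-2\ell^3/R,\infty)$. Hence $|\xi_k-\xi_{k'}|\prec R^{-41/40}$ on the event $\{\xi_k\ge-\ell^3/R\}$.

Descend from $k_0$ to any $k\ge k_0/2$ in at most $R^{1/40}$ such steps, and stop the martingale if it falls below $-\ell^3/R$. By Burkholder's inequality, the displacement of the stopped martingale is $\prec R^{-81/80}$. If $|\eta_{k_0}|\le1/k_0$, such a displacement is too small for stopping to occur. Therefore
\[
\Prob\big[\,|\eta_{k_0}|\le1/k_0,\ |\eta_k-\eta_{k_0}|>k_0^{-1.01}\big]
\]
is negligible. Start from \eqref{eq:top} and apply this bound along $k_0=\lceil k^*/2^i\rceil$, $i=0,1,\dots$. For large $k\le k^*$, we obtain $|\eta_k|\le Ck^{-1.01}$ outside an event of probability at most $C_rk^{-r}$.

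Put $y_k=Q_k-q_k$. By \eqref{eq:nonlinear}, and by the moment bounds of Step 4 on the exceptional events,
\begin{equation}\label{eq:hyp}
\eta_k=\cO(k^{-1-\gamma}),\qquad y_k=\cO(k^{1-\gamma})
\end{equation}
with $\gamma=1/100$.

\step{Step 6: Linearization}

For $k\le k^*$ we have $1/N=\cO(1/k)$ and $1/\chi_k=\cO(k^{-2})$. Lemma \ref{lem:reg}(b) with $R=2k$ gives $n_k=\cO(1)$, and \eqref{eq:hyp} gives $\xi_k=\cO(1/k)$. Write $\ell_j=\lceil\ln^2(2j)\rceil$. Then \eqref{eq:flux} with $R=2j$ yields
\begin{equation}\label{eq:lin}
\E_{j+\ell_j}\big[n_j-\sigma\theta-\sigma\xi_{j-1}Q_{j-1}\big]=\cO(1/j).
\end{equation}
The functions in \eqref{eq:profile} satisfy $q'=\lambda=\sigma\theta-\beta q$ and $\chi'=\sigma q-\beta\chi$, with $q''=O(1/N)$ and $\chi''=O(1)$. Therefore
\begin{equation}\label{eq:rec}
q_j=(1-\beta)q_{j-1}+\sigma\theta+O(1/N),\qquad \chi_j=(1-\beta)\chi_{j-1}+\sigma q_{j-1}+O(1).
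\end{equation}

Suppose that \eqref{eq:hyp} holds for some $0<\gamma\le1/2$. Define the $\cG_{j-1}$-measurable variables
\[
e_j=y_j-(1-\beta)y_{j-1}-\sigma q_{j-1}\eta_{j-1}.
\]
By \eqref{eq:rec},
\[
e_j=\big(n_j-\sigma\theta-\sigma\xi_{j-1}Q_{j-1}\big)+\sigma\eta_{j-1}y_{j-1}+O(1/N).
\]
Hence $e_j=\cO(1)$ and, by \eqref{eq:lin}, $\E_{j+\ell_j}e_j=\cO(j^{-2\gamma})$.

For $1\le j\le k$ we have $\E_k\eta_{j-1}=\eta_k$, and so
\[
\E_ky_j-\chi_j\eta_k=(1-\beta)(\E_ky_{j-1}-\chi_{j-1}\eta_k)+\E_ke_j+O(|\eta_k|).
\]
Here $0<\beta<1$, $\chi_0=0$, and $y_0$ has bounded moments. All but at most $\ell_k$ of the terms $\E_ke_j$ are $\cO(j^{-2\gamma})$. Summing up to $j=k$ gives $y_k-\chi_k\eta_k=\cO(k^{1-2\gamma})$, that is,
\begin{equation}\label{eq:improved}
Z_k-\eta_k=\cO(k^{-1-2\gamma}).
\end{equation}
Using \eqref{eq:rec} once more,
\begin{equation}\label{eq:dZ}
\chi_j(Z_j-Z_{j-1})=e_j+\sigma q_{j-1}(\eta_{j-1}-Z_{j-1})+O(|Z_{j-1}|)=e_j+\cO(j^{-2\gamma}).
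\end{equation}

Divide \eqref{eq:dZ} by $\chi_j$ and sum over $k<j\le\min(2k,k^*)$. With $\ell=\ell_{2k}$, the variables $e_j-\E_{j+\ell}e_j$ are martingale differences within each residue class modulo $\ell+1$. By Burkholder's inequality, the sum is $\cO(k^{-3/2})+\cO(k^{-1-2\gamma})$. Add these bounds over dyadic ranges, and control $Z_{k^*}$ by \eqref{eq:top} and \eqref{eq:improved}. It follows that \eqref{eq:hyp} holds with $\min(2\gamma,1/2)$ in place of $\gamma$.

After six iterations, $\gamma=1/2$. Then $\sigma\theta+\sigma\xi_{j-1}Q_{j-1}=\lambda_j+\cO(j^{-1/2})$, so \eqref{eq:lin} and \eqref{eq:dZ} become
\begin{equation}\label{eq:final}
\E_{j+\ell_j}n_j=\lambda_j+\cO(j^{-1/2}),\qquad \chi_j(Z_j-Z_{j-1})=n_j-\lambda_j+\cO(j^{-1/2}).
\end{equation}
Together with \eqref{eq:hyp} and \eqref{eq:improved}, this proves Theorem \ref{th:eos}(ii).

\step{Step 7: Conditional variances}

We may assume that $k$ is large, and we take $R=2k$. Let $P_{ij}=n_in_j-\mathbf 1_{\{i=j\}}n_j$ be the number of ordered pairs of distinct nodes in stages $i$ and $j$. We claim that
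\begin{equation}\label{eq:pairs}
\E_kP_{ij}=\lambda_k^2+\cO(k^{-1/2}),\qquad k-k^{1/4}\le i\le j\le k-\ell .
\end{equation}
All indices used below are within $2k^{1/4}$ of $k$, where $\lambda_j=\lambda_k+\cO(k^{-3/4})$.

If $j-i>\ell$, then $n_j$ is $\cG_{i+\ell}$-measurable, and two applications of \eqref{eq:final} give \eqref{eq:pairs}. In general, on $\cE_R$,
\[
\cL P_{ij}=p_i\big[mGP_{i-1,j}-(1+G)P_{ij}\big]+p_j\big[mGP_{i,j-1}-(1+G)P_{ij}\big]+O(R^Cp_i^2).
\]
Apply Lemma \ref{lem:avg} to $b_iP_{ij}$. Both $mG$ and $1+G$ equal $1/\sigma$ plus a multiple of $x$, and $x$ may be replaced by $\xi_{i-2}=\cO(1/k)$. We obtain
\[
\E_kP_{ij}=\frac{\E_kP_{i-1,j}+m^{i-j}\,\E_kP_{i,j-1}}{1+m^{i-j}}+\cO(1/k).
\]
As $P_{ij}$ is symmetric, the weights define a random walk on unordered pairs of indices. At each step, the gap $j-i$ increases by one with probability at least $m/(m+1)>1/2$, and otherwise decreases by one. Except with negligible probability, it exceeds $\ell$ within $\ell^2$ steps. Iterating the identity up to that time reduces \eqref{eq:pairs} to the case already proved.

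Let $d\le k^{1/4}$ and $X=\sum_{k-d<j\le k}(n_j-\lambda_k)$. Let $X'$ be the part of this sum with $j\le k-\ell$. Expanding the square and using \eqref{eq:final} and \eqref{eq:pairs},
\[
\E_kX'^2=(d-\ell)^+\lambda_k+\cO(d^2k^{-1/2})=d\lambda_k+\cO(1).
\]
Since $X-X'=\cO(1)$, Theorem \ref{th:eos}(ii) and \eqref{eq:final} give
\[
\eta_{k-d}-\eta_k=Z_{k-d}-Z_k+\cO(k^{-2})=-\frac{X'+\cO(1)}{\chi_k}.
\]
By the conditional Cauchy--Schwarz inequality,
\[
\E_k(\eta_{k-d}-\eta_k)^2=\frac{d\lambda_k+\cO(k^{1/8})}{\chi_k^2}=\int_{k-d}^k\frac{\lambda_s}{\chi_s^2}\ud s+\cO(k^{-31/8}).
\]
This is Theorem \ref{th:eos}(iii). \hfill$\square$

\end{document}
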